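# THE SHORTEST SEGMENT OF A QUANTILE SMOOTHING SPLINE

Claude

*Autonomous unpublished manuscript*

A quantile smoothing spline is a broken line whose knots are chosen by the data. We determine how close together these knots come. The $n$ design points are equally spaced, the quantile curve has a Lipschitz derivative, and the errors are i.i.d. with a bounded density that is positive and Lipschitz near the quantile. Ties among minimizers are broken by a fixed linear order. If the smoothing parameter satisfies $n\lambda\to\infty$ and $\lambda=O(n^{1/5})$, then the number of observations on the shortest linear segment has exact order $\max(1,\lambda^2)$ in probability. For the usual choice $\lambda\asymp n^{1/5}$ this is $n^{2/5}$, the square root of the number of observations in a smoothing window, and the probability that some two adjacent design points are both knots has exact order $n^{-1/5}$. The proofs combine the finite sample density of regression quantiles with the persistence exponent of integrated random walk.

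*AMS subject classifications.* 62G08, 62G20, 60G50.

*Key words and phrases.* Conditional quantiles, total variation, trend filtering, knots, integrated random walk.

## 1. Introduction.

The quantile smoothing splines of Koenker, Ng and Portnoy (1994) estimate a conditional quantile curve by a broken line, and they let the data decide where it breaks. Fix $\tau\in(0,1)$ and put $\rho_\tau(u)=u(\tau-I(u<0))$. The spline minimizes $\sum\rho_\tau(Y_i-g(x_i))+\lambda V(g')$, where $V$ denotes total variation. For $x_i=i/n$, it is the linear interpolant of a vector $\hat\theta$ minimizing

$$\sum_{i=1}^n\rho_\tau(Y_i-\theta_i)+n\lambda\sum_{k=2}^{n-1}|\theta_{k+1}-2\theta_k+\theta_{k-1}|. \tag{1.1}$$

An index with a nonzero second difference is a *knot*, convex or concave according to its sign. The knots cut $[1,n]$ into *segments*, and the length of the segment $[j,j']$ is $j'-j$. Let $\ell_{\min}$ be the smallest length, and let $N_L$ count the segments of length at most $L$. We work in the model

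$$Y_i=g(i/n)+U_i,\qquad U_i\ \text{i.i.d.},\qquad P\{U_i\le0\}=\tau. \tag{1.2}$$

Segment lengths are central to the local theory of Portnoy (1997), who treats each segment as a small regression quantile problem. For $\lambda\asymp n^{1/5}$, his Proposition 3.1 says that a segment joining knots of opposite signs has length at least $cn^{4/5}(\log n)^{-1/3}$ with probability tending to 1. He found no bound for knots of the same sign, since the penalty does not charge for splitting a knot in two. He suspected that very short segments occur, and worked around them by bounding the number of knots.

Our question is how short the shortest segment actually is. Under the conditions of Section 2, which include $\lambda=O(n^{1/5})$ and $n\lambda$ large, we prove that

$$c\min\Big(1,\frac{\sqrt L}{\lambda}\Big)\le P\{\ell_{\min}\le L\}\le C\,\frac{\sqrt L}{\lambda},\qquad P\{\ell_{\min}>L\}\le C\,\frac{\lambda}{\sqrt L} \tag{1.3}$$

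for all integers $1\le L\le(n\lambda)^{2/3}$. Thus, once $\lambda\ge1$, the shortest segment holds on the order of $\lambda^2$ observations, whatever the sample size. For $\lambda\asymp n^{1/5}$, short segments do occur, with width $n^{-3/5}$ in place of $n^{-1/5}$, but each still carries at least of order $n^{2/5}$ observations.

Later work on these estimators has concentrated on estimation error. Madrid Padilla and Chatterjee (2022) give risk bounds, and Ghoshal and Chatterjee (2026) characterize the piecewise constant analogue pointwise. In convex estimation, upper bounds for the gap between knots at a fixed point are classical [Mammen (1991); Groeneboom, Jongbloed and Wellner (2001)]. Balabdaoui, Foucart and Wellner (2013) discuss lower bounds for gaps as an unproved step in the $k$-monotone problem. We know of no published nontrivial bound, in either direction, for $\ell_{\min}$.

The exponent has a simple explanation. The dual solution of (1.1) is a double sum of residual signs that touches a barrier at each knot; Rojas and Wahlberg (2014) describe the same picture for least squares. Hence a segment between two convex knots is an edge of the convex minorant of something like an integrated random walk. The smoothing window contains $m=(n\lambda)^{2/3}$ observations. By the work of Sinai (1992a, b), one expects about $(m/L)^{1/2}$ edges of length near $L$ in each window. The barrier should rest on a given one with probability about $L/m$. Over $n/m$ windows, this suggests $\sqrt L/\lambda$ short segments.

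Two things stand between this calculation and a proof. First, the residual signs depend on the fit, and the events concerned are far smaller than the errors in a Bahadur representation. We therefore use the exact density of Koenker and Bassett (1978), and average it along lines in the manner of Wegner (1981). Second, the fits in different windows are dependent. We show that the linear program splits exactly at every knot, so that a short segment can be inserted while the knots on one side are kept. A counting argument like that of Kesten (1963) then takes the place of independence.

Section 2 gives the gradient conditions, the density and a local bound. Section 3 collects facts on integrated walks. Section 4 shows that short segments are scarce, and Section 5 shows that they exist.

## 2. Gradient conditions and local bounds.

We assume (1.2) and the following conditions throughout.

**F.** The distribution function $F$ of the errors has a bounded density $f$, which is positive at 0 and Lipschitz near 0.

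**G.** The derivative $g'$ is Lipschitz on $[0,1]$.

**S.** $\Lambda_0/n\le\lambda\le Kn^{1/5}$, where $K$ is any constant and $\Lambda_0$ is a sufficiently large constant.

**T.** The *solution* is the least minimizer in a fixed total order $\prec$ on $\mathbf R^n$ that is invariant under translations and positive scalings, such as the lexicographic order.

The constants $c$, $C$ and $\Lambda_0$ depend only on $\tau$, $F$, $K$ and the Lipschitz constant of $g'$. Write $g_i=g(i/n)$, $\nabla z_i=z_{i+1}-z_i$ and $\Delta z_i=\nabla z_i-\nabla z_{i-1}$. The $\nabla z_i$ are called slopes. An interval used as an index set stands for the integers in it, and $U_i$ is defined for all integers $i$. Put $\Lambda=n\lambda$ and $m=\Lambda^{2/3}$. Then $m$ is large, and

$$|\Delta g_i|\le Cm^{-5/2},\qquad n/m\ge cm^{1/4},\qquad \lambda^2\le Cm^{1/2}. \tag{2.1}$$

For any data $y$, the *pattern* of $\theta$ is $\pi=(\sigma,\kappa)$, where $\sigma_i=\operatorname{sgn}(y_i-\theta_i)$ and $\kappa_k=\operatorname{sgn}\Delta\theta_k$. Let $h=\{i:\sigma_i=0\}$ be the set of interpolated points. The directional derivative $H_\pi(z)$ of (1.1) at $\theta$ depends only on $\pi$. Since the objective is convex and piecewise linear, $\theta$ is the solution if and only if every $z\ne0$ satisfies

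$$H_\pi(z)>0,\qquad\text{or}\qquad H_\pi(z)=0\ \text{ and }\ z\succ0. \tag{2.2}$$

Call such a pattern *optimal*. For each optimal pattern, fix multipliers $\xi$ and $u$ satisfying the gradient conditions

$$\begin{gathered}I(\sigma_i<0)-\tau\le\xi_i\le I(\sigma_i\le0)-\tau,\qquad \Delta u_i=-\xi_i,\\ |u_i|\le\Lambda,\qquad u_k=\Lambda\kappa_k\ \text{ at knots},\end{gathered} \tag{2.3}$$

with $u_0=u_1=u_n=u_{n+1}=0$. We write $v=\Lambda-u$. Thus $v\ge0$, $\Delta v=\xi$, and $v$ vanishes at convex knots. A knot is an extremum of $u$, and $|\xi_i|\le1$, so the two slopes of $u$ at a knot have modulus at most 1.

Let $\mathcal L_\pi=\{z:\Delta z_k=0\text{ whenever }\kappa_k=0\}$. If $z\in\mathcal L_\pi$ vanishes on $h$, then $H_\pi(-z)=-H_\pi(z)$, so (2.2) forces $z=0$. Call an optimal pattern *regular* if the injection $z\mapsto z_h$ maps $\mathcal L_\pi$ onto $\mathbf R^h$. Any other pattern confines $Y_h$ to a proper subspace or is not optimal, and so has probability zero.

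For regular $\pi$, let $\mu_\pi$ be Lebesgue measure on $\mathcal L_\pi$ in the coordinates $\theta_h$. Let $\mathcal C_\pi\subset\mathcal L_\pi$ be the cone where $\operatorname{sgn}\Delta\theta=\kappa$. Put $q_-=F$, $q_0=f$ and $q_+=1-F$. Conditioning on $Y_h$ gives the Koenker–Bassett formula

$$P\{\text{pattern }\pi,\ \hat\theta\in\Theta\}=\int_{\Theta\cap\mathcal C_\pi}q_\pi\,d\mu_\pi,\qquad q_\pi(\theta)=\prod_iq_{\sigma_i}(\theta_i-g_i). \tag{2.4}$$

Two modifications of (1.1) will be used.

- To *release* $k$, replace $|\Delta\theta_k|$ by $\Delta\theta_k$, and record $\kappa_k=+$ whatever the sign of $\Delta\theta_k$.
- To *freeze* $i$, replace $\rho_\tau(y_i-\theta_i)$ by $\xi_i\theta_i$ for a prescribed $\xi_i\in\{-\tau,1-\tau\}$, and record the corresponding nonzero $\sigma_i$.

Neither changes $H_\pi$. Hence (2.2)–(2.4) remain valid, once the constraints at released indices are dropped from $\mathcal C_\pi$ and the factors at frozen indices are dropped from $q_\pi$. A modified problem has at most one solution.

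Near 0, the derivative of $\log q_{\sigma_i}(x)$ is $\xi_if(0)/(\tau(1-\tau))+O(|x|)$ if $\sigma_i\ne0$, and it is bounded if $\sigma_i=0$. Suppose that $\delta$ and $\delta+z$ agree outside $J$ and are bounded on $J$ by $D\le D_0$, where $D_0$ is a small constant. Then

$$\Big|\log\prod_i\frac{q_{\sigma_i}(\delta_i+z_i)}{q_{\sigma_i}(\delta_i)}\Big|\le C\Big|\sum_i\xi_iz_i\Big|+C\|z\|_\infty\big(D|J|+|h\cap J|\big). \tag{2.5}$$

Finally, for errors $\varepsilon$ and an interval $J$, define

$$Z_\varepsilon(J)=\sup_{J'\subset J}\sup_t\Big|\sum_{i\in J'}\{I(\varepsilon_i\le t)-F(t)\}\Big|,$$

where $J'$ runs over subintervals, and put $Z=Z_U$. The Dvoretzky–Kiefer–Wolfowitz inequality and Doob's maximal inequality give

$$P\{Z(J)>x|J|^{1/2}\}\le Ce^{-cx^2}. \tag{2.6}$$

If $|\varepsilon_i-U_i|\le D$ on $J$, then $Z_\varepsilon(J)\le Z(J)+CD|J|$. Also, if $y=\gamma+\varepsilon$ and $|\theta-\gamma|\le D$ on $J$, then (2.3) gives

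$$\Big|\sum_{i\in J}\xi_i\Big|+|h\cap J|\le C\{Z_\varepsilon(J)+D|J|\}. \tag{2.7}$$

The first lemma is deterministic and uses only nearby data.

**LEMMA 2.1.** *Let $i_1-i_0\ge3m$ and $1\le R\le m^{1/10}$. Suppose that (2.3) holds on $[i_0,i_1]$, with knots counted only in its interior, and that*

$$|u_{i_0}|,\ |u_{i_1}|\le(1-1/R)\Lambda,\qquad |\nabla u_{i_0-1}|,\ |\nabla u_{i_1}|\le Rm^{1/2}.$$

*Write $y=\gamma+\varepsilon$ and $\delta=\theta-\gamma$. Let $j\in[i_0,i_1]$ and $J=[j-3m,j+3m]\cap[i_0,i_1]$. Suppose that $Z_\varepsilon(J)\le Rm^{1/2}$, and that the slopes of $\gamma$ on $J$ differ by at most $Rm^{-3/2}$. Then, on $[j-m,j+m]\cap[i_0,i_1]$,*

$$|\delta|\le CR^6m^{-1/2},\qquad |\nabla\delta|\le CR^6m^{-3/2}.$$

PROOF. (i) Put $s=m/(2R^2)$. Let $\chi$ be the tent function of height 1 on a subinterval of $J$ of length $s/3$. Summation by parts gives

$$\Big|\sum\xi_i\chi_i\Big|\le\Lambda\sum|\Delta\chi_i|\le24\Lambda/s.$$

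If $\delta>D$ throughout the subinterval, then $\xi_i\ge I(\varepsilon_i\le D)-\tau$ there. The tent is a mixture of indicators of intervals, so $\sum\xi_i\chi_i\ge cDs-Rm^{1/2}$. This is impossible for $D=CR^4m^{-1/2}$ with $C$ large. Thus every such subinterval contains a point where $\delta\le D$, and likewise a point where $\delta\ge-D$. In particular, the slopes of $\delta$ cannot all exceed $6D/s$ on a subinterval of length $s$.

(ii) Suppose that $\nabla\delta_k>6D/s+Rm^{-3/2}$ for some $k$ within $m$ of $j$. Let $[a,b]$ be the largest interval containing $[k,k+1]$ on which all slopes of $\theta$ are at least $\nabla\theta_k$. The slopes of $\delta$ exceed $6D/s$ on $[a,b]\cap J$. By (i), $b-a<s$, and so $[a,b]\subset J$.

Now $a$ is a convex knot or $i_0$, and $b$ is a concave knot or $i_1$. At least one of them is a knot, so $u_a-u_b\ge\Lambda/R$. With $o=(a+b)/2$,

$$\sum_{i=a}^b(i-o)\xi_i=u_b-u_a-\frac{b-a}2(\nabla u_{a-1}+\nabla u_b)\le-\frac\Lambda R+(b-a)Rm^{1/2}.$$

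Let $t$ be the value at $o$ of the linear interpolant of $\delta$. Since $\delta$ is strictly increasing on $[a,b]$, and $\sum(i-o)=0$, the same sum is at least

$$\sum_{i=a}^b(i-o)\{I(\varepsilon_i\le t)-F(t)\}\ge-(b-a)Rm^{1/2}.$$

Hence $b-a\ge s$, a contradiction. Negative slopes are treated in the same way. The bound on $\delta$ follows from the slope bound and (i). □

**LEMMA 2.2.** *For each interval $J$ of length $3m$ there is an event $\mathcal F(J)$, determined by the errors in its interior, with $P\mathcal F(J)\ge c$ and the following property. If $J\subset[1,n]$ and $\mathcal F(J)$ occurs, then the solution for any data $y$ with $\|y-Y\|_\infty\le m^{-1/2}$ has a convex knot in $J$.*

PROOF. Let $\chi^1,\chi^2,\chi^3$ be the tents of height 1 on the thirds of $J$. Then $|\sum\xi_i\chi_i^b|\le8m^{1/2}$ for each $b$. Define $\mathcal F(J)$ by

$$\sum\chi^2_i\{I(U_i\le-Mm^{-1/2})-\tau\}>8m^{1/2},$$

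$$\sum\chi^b_i\{I(U_i\le0)-\tau\}<-8m^{1/2},\qquad b=1,3.$$

For fixed $M$, the central limit theorem gives $P\mathcal F(J)\ge c$. On this event, $\theta-g\le(1-M)m^{-1/2}$ somewhere in the middle third, and $\theta-g\ge-m^{-1/2}$ somewhere in each outer third. By (2.1), $\theta$ is not concave on $J$ if $M$ is large. □

## 3. Integrated walks.

For a sequence $x_1,x_2,\dots$, put $S_s=x_1+\dots+x_s$ and $A_s=S_1+\dots+S_s$. If $v_0=0$ and $\Delta v_i=x_i$ for $i\ge1$, then

$$v_{s+1}=(s+1)v_1+A_s,\qquad\nabla v_s=v_1+S_s. \tag{3.1}$$

Let $\Pi_N(d)$ be the set of sequences with $A_s\ge-ds$ for all $s\le N$. By (3.1), the increments following a zero of a nonnegative $v$ lie in $\Pi_N(2)$ whenever $v_1\le1$.

Put $X_i^D=I(U_i\le D)-\tau$ and $X=X^0$. Unless stated otherwise, $S$ and $A$ are formed from $X$. Theorem 1.1 of Dembo, Ding and Gao (2013) states that, for i.i.d. steps with mean zero and finite positive variance,

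$$cN^{-1/4}\le P\{A_s>0\text{ for all }1\le s\le N\}\le CN^{-1/4}. \tag{3.2}$$

**LEMMA 3.1.**

(i) *For $d\ge1$, $P\{X\in\Pi_N(d)\}\le Cd^{1/2}(N+1)^{-1/4}$.*

(ii) *Let $\mathcal E_s$ be decreasing events, determined by $U_1,\dots,U_s$, with $P\mathcal E_s\le b(s+1)^{-1/4}$ for $0\le s\le N$. Then*

$$P\{\mathcal E_N,\ Z([1,N])>xN^{1/2}\}\le CbN^{-1/4}e^{-cx^2}.$$

(iii) *If $0<D\le D_0$ and $ND^2\le1$, then $P\{X^D\in\Pi_N(2)\}\le C(N+1)^{-1/4}$.*

(iv) *For large $N$, with probability at least $cN^{-1/4}$,*

$$A_s>0\ \text{ and }\ |S_s|\le CN^{1/2}\ \text{ for }1\le s\le N,\qquad A_N\ge N^{3/2}. \tag{3.3}$$

PROOF. (i) We use a device from Dembo, Ding and Gao (2013). Choose $M=\lceil Cd^2\rceil$ so that $P\{S_M\ge d\}\ge1/4$. Increasing events of independent variables are positively correlated (Harris's inequality). Hence $A$ stays positive to time $M$ and $S_M\ge d$, with probability at least $cM^{-1/4}$. If the next $N$ steps lie in $\Pi_N(d)$, then $A$ stays positive to time $M+N$. Now apply the upper bound in (3.2).

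(ii) We may assume $x\ge1$. Let $J_k=(2^{-k-1}N,2^{-k}N]$ for $k\ge0$. Since $Z$ is subadditive, the event requires $Z(J_k)>cx2^{-k/4}N^{1/2}$ for some $k$. This is independent of $\mathcal E_s$ for $s=\lfloor2^{-k-1}N\rfloor$. By (2.6), the probability is at most

$$\sum_{k\ge0}Cb(2^{-k}N)^{-1/4}\exp(-cx^22^{k/2}).$$

(iii) The likelihood ratio of $N$ steps of $X^D$ to $N$ steps of $X$ is at most $\exp(CD|S_N|)$, and $D|S_N|\le Z([1,N])/N^{1/2}$. Integrate the bound in (ii), using (i).

(iv) By Harris's inequality and the central limit theorem, the two conditions on $A$ hold together with probability at least $cN^{-1/4}$. By (ii), adding the condition on $S$ loses at most half of this if $C$ is large. □

We next consider walks that return to zero. Let $\mathcal B_N(d)$ be the set of strings $(x_1,\dots,x_N)$ that lie in $\Pi_N(d)$ when read in either direction, and that satisfy $|S_N|\le d$ and $|A_N|\le dN$.

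For $\ell\ge1$, let $v$ on $[-1,\ell+1]$ solve $\Delta v_i=X_i$ for $0\le i\le\ell$, with $v_0=v_\ell=0$. Define

$$b_\ell(L)=P\{v>0\text{ except at }0\text{ and }\ell,\ \ |\nabla v|\le2L^{1/2}\}. \tag{3.4}$$

**LEMMA 3.2.** *For $d\ge1$ and integers $N\ge0$, $L\ge1$,*

$$P\{X\in\mathcal B_N(d)\}\le Cd^3(N+1)^{-3/2},\qquad \sum_{\ell\le L}\ell\,b_\ell(L)\ge cL^{1/2}.$$

PROOF. (i) We first show that

$$\sup_{x,y}P\{S_N=x,\ A_N=y\}\le CN^{-2}. \tag{3.5}$$

Pair $i$ with $N+1-i$ and condition on the sums within pairs, and on the unpaired step if there is one. This fixes $S_N$. Except with exponentially small probability, $M\ge cN$ pairs have unequal members. Then $A_N$ is a constant plus a sum of $M$ distinct positive numbers with independent fair signs. By Sárközy and Szemerédi (1965), such a sum takes no value with probability above $CM^{-3/2}$. Since $P\{S_N=x\}\le CN^{-1/2}$, (3.5) follows.

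For the first assertion, apply Lemma 3.1(i) to the two outer thirds of the string, which gives a factor $CdN^{-1/2}$. Given those thirds, apply (3.5) to the middle one. There are at most $Cd^2N$ allowed values of $(S_N,A_N)$, which gives a factor $Cd^2N^{-1}$.

(ii) Since $b_1(L)=(1-\tau)^2$, we may assume that $L$ is large. Define $\bar b_\ell$ as in (3.4), but allow $v_{-1}$ and $v_{\ell+1}$ to vanish. If $v_{-1}=0$, then $v_1=X_0$, $A_{\ell-1}=-\ell X_0$ and $|S_{\ell-1}|\le2$. By (3.5) and symmetry, $\bar b_\ell-b_\ell(L)\le C\ell^{-2}$.

Consider the path on $[0,L]$ with values $0,0,A_1,\dots,A_{L-1}$. By Donsker's theorem, with probability at least $c$,

$$|S_s-sL^{-1/2}|\le10^{-3}L^{1/2}\qquad\text{for all }s<L.$$

The path is then within $10^{-3}L^{3/2}$ of the parabola $s(s-1)/(2L^{1/2})$, so it passes strictly below each of its chords of length at least $L/3$. Hence consecutive points of contact with its greatest convex minorant are less than $L/3$ apart. The gaps between them that avoid $0$ and $L$ have total length at least $L/3$.

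For such a gap $[j,j+\ell]$, subtract its chord from the path. This shows that $X_j,\dots,X_{j+\ell}$ satisfy the event defining $\bar b_\ell$. It also shows that the remaining steps on the two sides, read outward, lie in $\Pi_{j-1}(2)$ and $\Pi_{L-j-\ell-1}(2)$. By independence,

$$cL\le\sum_\ell\ell\,\bar b_\ell\sum_{j=1}^{L-\ell-1}Cj^{-1/4}(L-j-\ell)^{-1/4}\le CL^{1/2}\sum_{\ell\le L}\ell\,\bar b_\ell.$$

Replacing $\bar b_\ell$ by $b_\ell(L)$ changes the last sum by only $O(\log L)$. □

## 4. Scarcity of short segments.

**THEOREM 4.1.** *Assume conditions* F, G, S *and* T. *Then $EN_L\le CL^{1/2}/\lambda$ for $1\le L\le m^{1/2}$. Moreover, $P\{\ell_{\min}\le L\}\le CL^{1/2}/\lambda$ for every $L\ge1$.*

PROOF. For $L\le m^{1/2}$ the second assertion follows from the first, and for larger $L$ it is trivial by (2.1).

Along a segment of length $\ell\le m^{1/2}$, $u$ changes by at most $\ell^2<\Lambda$. Such a segment must therefore join two knots of the same sign. Changing the sign of the data interchanges convex and concave knots. So it suffices to prove, for fixed $j$ and $j'=j+\ell$ with $\ell\le m^{1/2}$, that

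$$P\{j\text{ and }j'\text{ are consecutive knots, both convex}\}\le C\ell^{-1/2}\Lambda^{-1}, \tag{4.1}$$

and then to sum over $j\le n$ and $\ell\le L$.

(i) *The size of a configuration.* Let $\pi$ be a regular pattern of the kind in (4.1). Let $k$ be its last convex knot before $j$. Let $\phi$ be the hat function that rises from 0 at $k$ to 1 at $j$ and returns to 0 at $j'$. If there is no such knot, put $k=1$ and take $\phi=1$ on $[1,j]$. In either case $\phi\in\mathcal L_\pi$, and $u=\Lambda$ wherever $\Delta\phi\ne0$. Hence

$$\sum\xi_i\phi_i=-\Lambda\sum\Delta\phi_i=0. \tag{4.2}$$

Put $J=[\min(k,j-m),\,j'+m]\cap[1,n]$. The *size* of $(\pi,\theta)$ is the least $r\ge1$ for which

$$\begin{gathered}j-k\le rm,\qquad\min(j-1,n-j')\ge m/r,\qquad\Delta\theta_{j'}\le rm^{-3/2},\\ |\theta-g|\le rm^{-1/2}\ \text{on }J,\qquad|h\cap J|\le rm^{1/2}.\end{gathered}$$

For $1\le R\le m^{1/20}$, let $\mathcal G_R$ be the event that all of the following hold:

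- $Z([j-(R+3)m,\,j-1])\le Rm^{1/2}$;
- $Z([j'+1,\,j'+(R+3)m])\le Rm^{1/2}$;
- $\mathcal F([j-(3b+1)m,\,j-(3b-2)m])$ occurs for some integer $1\le b\le(R-1)/3$.

Each requirement fails with probability at most $Ce^{-cR}$.

Suppose that $\mathcal G_R$ occurs and that $\theta$ is the solution, with pattern $\pi$, for some data within $m^{-1/2}$ of $Y$. We claim that its size is at most $C_1R^7$, for a constant $C_1\ge1$. Lemma 2.2 gives $k\ge j-Rm$; this is automatic if the interval concerned leaves $[1,n]$. The indices in $[j,j']$ add at most $2m^{1/2}$ to $Z$. So Lemma 2.1 applies at every point of $J$, with $CR$ in place of $R$. It bounds $\theta-g$ and $\Delta\theta_{j'}$, and (2.7) bounds $|h\cap J|$. Finally, if $j-1<m$, then (2.7) gives $\Lambda=u_j\le(j-1)CR^6m^{1/2}$, and the same argument applies at the right end. This proves the claim.

In particular, sizes above $m^{1/4}/2$ contribute at most $C\exp(-cm^{1/28})$ to (4.1), which is negligible.

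(ii) *Averaging along a line.* Let $r\le m^{1/4}$ be a power of 2. Let $\Theta_\pi$ be the set of $\theta\in\mathcal C_\pi$ with size in $(r/2,r]$. Put

$$T=r^{-2}m^{-1/2},\qquad D=2rm^{-1/2},\qquad\Theta_\pi'=\{\theta+t\phi:\theta\in\Theta_\pi,\ 0\le t\le T\}.$$

By (2.5) and (4.2), $q_\pi(\theta)\le Cq_\pi(\theta+t\phi)$ for these $\theta$ and $t$.

Adding $t\phi$ increases the second difference at $j'$ by $t/\ell$. So, for a given $\theta'$, the set of $t$ with $\theta'-t\phi\in\Theta_\pi$ has length at most $\ell rm^{-3/2}$. Averaging over $t\in[0,T]$ and translating gives

$$\int_{\Theta_\pi}q_\pi\,d\mu_\pi\le Cr^3\,\frac\ell m\int_{\Theta'_\pi}q_\pi\,d\mu_\pi. \tag{4.3}$$

Outside $j$ and $j'$, adding $t\phi$ can only increase a second difference that was already positive. Hence the right-hand integrals are probabilities of disjoint events for the problem in which $j$ and $j'$ are released. Let $\mathcal E'_r$ be the union of these events over $\pi$.

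(iii) *The released problem.* On $\mathcal E'_r$ the released solution is within $D$ of $g$ on $J$. Therefore

$$\xi_i\le X_i^D,\qquad|\xi_i-X_i|\le I(|U_i|\le D)\qquad(i\in J).$$

Also $v\ge0$ and $v_j=v_{j'}=0$. We draw three conclusions.

First, by (3.1), $(\xi_i)_{j<i<j'}\in\mathcal B_{\ell-1}(2)$. Hence $(X_i)_{j<i<j'}\in\mathcal B_{\ell-1}(d)$, where $d-2$ counts the $i\in(j,j')$ with $|U_i|\le D$. Given the $X_i$, this count is dominated by a binomial variable $B$ with mean at most $C\ell D\le Cr$. By Lemma 3.2, this event has probability at most

$$C\ell^{-3/2}\sum_{b\ge2}b^3P\{B\ge b-2\}\le Cr^4\ell^{-3/2}.$$

Second, the sequences $(X^D_{j'+i})_{i\ge1}$ and $(X^D_{j-i})_{i\ge1}$ both lie in $\Pi_{N_0}(2)$, where $N_0=\lfloor D^{-2}\rfloor\le m/r$. By Lemma 3.1(iii), each of these events has probability at most $Crm^{-1/4}$.

Third, write the released solution as $\theta+t\phi$ with $\theta\in\Theta_\pi$. Then $\theta$ solves the original problem for the data $Y-t\phi$, because its pattern is $\pi$. Its size exceeds $r/2$. By (i), $\mathcal G_R$ fails for $R=(r/(2C_1))^{1/7}$, provided that $R\ge1$.

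The errors to the left of $j$, between $j$ and $j'$, and to the right of $j'$ are independent. The last requirement of $\mathcal G_R$ is independent of the events in the first two conclusions. For the other two requirements, use Lemma 3.1(ii) with $N=\lfloor(R+3)m\rfloor$ and $\mathcal E_s=\{X^D\in\Pi_{\min(s,N_0)}(2)\}$. Part (iii) of that lemma allows $b=Cr$. Altogether,

$$P\mathcal E'_r\le Cr^6\ell^{-3/2}m^{-1/2}\exp(-cr^{1/7}).$$

When $R<1$, $r$ is bounded and the first two conclusions already give this. Insert the bound in (4.3) and sum over $r$. Since $m^{3/2}=\Lambda$, we obtain (4.1). □

## 5. Existence of short segments.

Put $w=\lfloor\eta m\rfloor$, where $\eta$ is a small constant chosen below, and let $1\le L\le w/4$ be an integer.

We begin with a one-sided problem, which describes the spline to the right of a convex knot. Relabel the indices so that the knot is at 0 and the last index is $n'\ge20m$. Subtracting a linear function from both data and fit changes no pattern. So we may assume that

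$$g_0=0,\qquad|g_i|\le Cm^{-1/2},\qquad|\nabla g_i|\le Cm^{-3/2}\qquad(|i|\le20m).$$

For $0\le a\le1-\tau$, consider the objective

$$\sum_{i=0}^{n'}\rho_\tau(Y_i-\theta_i)+\Lambda\sum_{k=1}^{n'-1}|\Delta\theta_k|+\Lambda\nabla\theta_0-a\theta_0, \tag{5.1}$$

with ties broken by any order as in condition T. It need not have a solution. The formulas (2.2)–(2.4) apply to it, with the boundary values $v_{-1}=a$ and $v_0=0$. Let $e_0$ be the unit vector at 0.

**LEMMA 5.1.** *Suppose that $e_0\succ0$ if $a=1-\tau$. Let $B\ge1$ be fixed, and allow constants to depend on $B$.*

(a) *The probability that (5.1) has a solution with $|\theta-g|\le Bm^{-1/2}$ on $[0,m]$ is at most $Cm^{-1/4}$.*

(b) *With probability at least $cm^{-1/4}(L/m)^{1/2}$, (5.1) has a solution with no knot in $[1,w]$, with two consecutive knots in $[1,7m]$ at most $L$ apart, and with*

$$Bm^{-1/2}\le\theta_0\le Cm^{-1/2},\qquad\nabla\theta_0>\theta_0/m+Bm^{-3/2}. \tag{5.2}$$

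PROOF. In (a), $v\ge0$ and $v_1=\xi_0-a\le1$. Hence $X^D\in\Pi_N(2)$ for $D=Bm^{-1/2}$ and $N=\lfloor D^{-2}\rfloor$, and Lemma 3.1(iii) applies. Part (b) takes four steps.

(i) *Choice of signs.* Put $o=\lceil6m\rceil$ and

$$W=[0,w]\cup[o-w,o+w],\qquad W^+=[-1,w+1]\cup[o-w-1,o+w+1].$$

Fix $j\in[o,o+w/4]$ and $j'=j+\ell$ with $\ell\le L$. Given $\xi_W\in\{-\tau,1-\tau\}^W$, define $v$ on $W^+$ by $\Delta v=\xi$ on $W$, $v_{-1}=a$ and $v_0=v_j=v_{j'}=0$. Call $\xi_W$ *admissible* if:

- $\xi_0=1-\tau$;
- $(\xi_j,\dots,\xi_{j'})$ satisfies the event in (3.4);
- each of $(\xi_1,\dots,\xi_w)$, $(\xi_{j-1},\dots,\xi_{o-w})$ and $(\xi_{j'+1},\dots,\xi_{o+w})$ satisfies (3.3).

The last three strings have lengths between $w/2$ and $2w$. Therefore

$$P\{X_W\text{ is admissible}\}\ge cb_\ell(L)w^{-3/4}. \tag{5.3}$$

For admissible signs, (3.1) shows that $|\nabla v|\le Cw^{1/2}$, with $C$ depending only on $\tau$. Choose $\eta$ so small that this forces $v\le\Lambda/2$. Further, $v\ge(w/2)^{3/2}$ at the three points $w+1$ and $o\pm(w+1)$. At positive indices, $v$ vanishes only at $j$, at $j'$ and, if $a=1-\tau$, at 1.

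(ii) *An auxiliary problem.* Let $M$ be a large constant. Define a continuous piecewise linear $\zeta$ as follows. It equals $Mm^{-3/2}(m+2i)$ on $[0,j]$, has slope $3Mm^{-3/2}$ on $[j,j+6m]$, returns linearly to zero at $j+7m$, and vanishes afterwards. In (5.1), replace $Y$ by $Y+\zeta$, freeze $W$ at an admissible $\xi_W$, and release $j$ and $j'$.

This problem always has a solution. To see this, put $u^\circ=\Lambda-v$ on $W^+$. Continue $u^\circ$ linearly beyond $w+1$ and $o\pm(w+1)$, and multiply the continuations by smooth cutoffs that fall to zero in $cw$ steps. For small $c$, we have $|u^\circ|<\Lambda$ outside $W^+$. Outside $W$, the numbers $\xi^\circ=-\Delta u^\circ$ are $O(m^{-1/2})$, and so lie strictly between $-\tau$ and $1-\tau$. By summation by parts, the objective equals

$$\sum_{i\notin W}\{\rho_\tau(Y_i+\zeta_i-\theta_i)-\xi_i^\circ\theta_i\}+\sum_{k\ne j,j'}\{\Lambda|\Delta\theta_k|-u_k^\circ\Delta\theta_k\}.$$

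Suppose $a<1-\tau$. Up to an additive constant, the objective then dominates a positive multiple of $\sum_{i\notin W}|\theta_i|+\sum_{k\ne j,j'}|\Delta\theta_k|$, which is a norm. If $a=1-\tau$, the same argument applies to $(\theta_i)_{i\ge1}$, and $\theta_0$ enters only through $\Lambda(|\Delta\theta_1|-\Delta\theta_1)$. Since $e_0\succ0$, a least minimizer exists and has $\Delta\theta_1=0$.

The multiplier $u$ of the solution must equal $\Lambda-v$ on $W^+$. So the solution has no knots in $W^+$ other than the released indices.

(iii) *Bounds for its solution.* With probability at least $1/2$, $Z([0,17m])\le Cm^{1/2}$. Apply Lemma 2.1 with $\gamma=g+\zeta$ on the intervals $[w+1,o-w-1]$ and $[o+w+1,n']$. Its boundary hypotheses hold by (i).

The function $\zeta$ is linear on the first interval and on the first $3m$ steps of the second. Also $\theta$ is linear on $[0,w+2]$, $[o-w-2,j]$ and $[j',o+w+2]$. Hence, with $C_2$ independent of $M$,

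$$|\theta-\zeta|\le C_2m^{-1/2},\quad|\nabla(\theta-\zeta)|\le C_2m^{-3/2}\qquad\text{on }[0,j]\text{ and }[j',o+w+2]. \tag{5.4}$$

With constants depending on $M$, Lemma 2.1 and (2.7) also give the following on $[0,14m]$. We have $|\theta|\le Cm^{-1/2}$. The number of interpolated points, and the sums of $\xi$ over subintervals, are at most $Cm^{1/2}$ in modulus.

For each regular pattern $\pi$ of the auxiliary problem, let $\Theta_\pi$ be the part of its cone where all these properties hold. Write $q_\pi^*(\theta)=\prod_{i\notin W}q_{\sigma_i}(\theta_i-g_i-\zeta_i)$. Then

$$\sum_\pi\int_{\Theta_\pi}q^*_\pi\,d\mu_\pi\ge\tfrac12. \tag{5.5}$$

(iv) *Return to (5.1).* Let $\chi$ equal 1 on $[0,j]$, fall linearly to 0 at $j'$, and vanish afterwards. For $\theta\in\Theta_\pi$, let

$$\mathcal T(\theta)=\{t:0<\Delta\theta_{j'}+t/\ell<m^{-3/2}\}.$$

This interval has length $\ell m^{-3/2}$. By (5.4), $|\ell\Delta\theta_{j'}|\le3C_2m^{-1/2}$. So $\mathcal T(\theta)\subset[-T,T]$ for $T=(3C_2+1)m^{-1/2}$.

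Take $t\in\mathcal T(\theta)$ and put $\theta^t=\theta+t\chi$. Its second difference at $j'$ lies in $(0,m^{-3/2})$. With errors independent of $M$,

$$\Delta\theta^t_j+\Delta\theta^t_{j'}=\frac{M+O(1)}{m^{3/2}},\qquad\theta^t_0=\frac{M+O(1)}{m^{1/2}},\qquad\nabla\theta^t_0=\frac{2M+O(1)}{m^{3/2}}.$$

Fix $M$ large. Then both $j$ and $j'$ are convex knots of $\theta^t$. Hence $\theta^t$ lies in the cone $\mathcal C_\pi$ of the unmodified problem (5.1), and it has all the properties in (b).

Let $\delta$ equal $\theta-g-\zeta$ outside $W$ and 0 on $W$. The vector $z=\theta^t-g-\delta$ vanishes outside $[0,14m]$ and has total variation $O(m^{-1/2})$. By (iii) and summation by parts, $\sum\xi_iz_i=O(1)$. Since $\prod_{i\in W}q_{\sigma_i}(0)=P\{X_W=\xi_W\}$, (2.5) yields

$$q_\pi(\theta^t)\ge c\,P\{X_W=\xi_W\}\,q_\pi^*(\theta).$$

For each fixed $t$, the map $\theta\mapsto\theta^t$ preserves $\mu_\pi$. Average over $t\in[-T,T]$. The probability that (5.1) has a solution with pattern $\pi$ and the properties in (b) is then at least

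$$c\,\frac\ell m\,P\{X_W=\xi_W\}\int_{\Theta_\pi}q_\pi^*\,d\mu_\pi.$$

Different choices of $(j,j',\xi_W)$ give different patterns. By (5.5), (5.3) and Lemma 3.2, the total is at least

$$c\,w\cdot m^{-1}w^{-3/4}\sum_{\ell\le L}\ell\,b_\ell(L)\ge cm^{-3/4}L^{1/2}.\qquad\square$$

**THEOREM 5.1.** *Assume conditions* F, G, S *and* T. *For every integer $1\le L\le m$,*

$$EN_L\ge c\,\frac{L^{1/2}}\lambda,\qquad P\{\ell_{\min}\le L\}\ge c\min\Big(1,\frac{L^{1/2}}\lambda\Big),\qquad P\{\ell_{\min}>L\}\le\frac{C\lambda}{L^{1/2}}.$$

PROOF. By monotonicity we may assume $L\le w/4$. Call a segment *short* if its length is at most $L$.

(i) *Tame knots.* Call a convex knot $k$ *tame* if:

- $[k-20m,k+20m]\subset[1,n]$;
- each of $[k-7m,k-m]$ and $[k+m,k+7m]$ contains a convex knot;
- on $[k-7m,k+7m]$ we have $|\theta-g|\le Bm^{-1/2}$ and $|\nabla(\theta-g)|\le Bm^{-3/2}$, and at most $Bm^{1/2}$ points are interpolated.

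Take at least $cn/m$ disjoint windows in $[1,n]$, each a translate of $[-20m,30m]$. In each, require $\mathcal F$ on the corresponding translates of $[0,3m]$, $[4m,7m]$ and $[8m,11m]$, and require $Z\le Rm^{1/2}$ on the whole window. For a large constant $R$, these are independent events of probability at least $c$. By Lemmas 2.1 and 2.2 and (2.7), each produces a tame knot if $B$ is large. So the number $G$ of tame knots satisfies

$$P\{G<cn/m\}\le Ce^{-cn/m}. \tag{5.6}$$

(ii) *Splitting at a knot.* Consider a regular pattern with a convex knot, and relabel so that this knot is at 0. Let $\mathcal L^-$ and $\mathcal L^+$ consist of the vectors in $\mathcal L_\pi$ supported on negative and on positive indices, respectively. Let $h^-$ and $h^+$ be the corresponding parts of $h$. Injectivity gives $|h^\pm|\ge\dim\mathcal L^\pm$, while

$$|h|=\dim\mathcal L^-+\dim\mathcal L^++1.$$

So equality holds on at least one side. Call the knot *closed* on a side where it holds.

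Fix a left pattern $\pi^-=(\sigma_i,\kappa_i)_{i<0}$ that occurs with 0 as a tame knot closed on the left. Take the multipliers of one regular pattern in which it so occurs, and put $a=v_{-1}$. Since $v_{-1}+v_1=\xi_0$, we have $0\le a\le1-\tau$.

Every vector $z$ on $[0,n']$ has a unique extension $\bar z$ that vanishes on $h^-$ and has no negative knots other than those of $\pi^-$. Order the vectors $z$ by the order of their extensions.

Let $\pi$ be any pattern that continues $\pi^-$ with $\kappa_0=+$, and let $\pi^+$ be its remaining part. Every direction has the form $\bar z+z'$, with $z'$ supported on negative indices. Each nonlinear term of $H_\pi$ involves only one of these summands. Hence

$$H_\pi(\bar z+z')=H_\pi(\bar z)+H_\pi(z').$$

The last term depends only on $\pi^-$, so every $z'\ne0$ satisfies (2.2). In $H_\pi(\bar z)$, the terms with negative index equal $\xi_i\bar z_i$ and $u_k\Delta\bar z_k$. Together with $\Lambda\Delta\bar z_0$, they sum by parts to $\Lambda\nabla z_0-az_0$. So $H_\pi(\bar z)$ is the directional derivative of (5.1) at the pattern $\pi^+$.

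It follows that $\pi$ is optimal if and only if $\pi^+$ is optimal for (5.1). If $a=1-\tau$, the derivative of (5.1) along $e_0$ is never positive. Since some $\pi^+$ is optimal, $e_0\succ0$ in this case, and Lemma 5.1 applies.

(iii) *Replacing the right side.* Let $\phi$ vanish up to the last convex knot in $[-7m,-m]$ and rise linearly to $\phi_0=1$. Summation by parts gives $\sum_{i<0}\xi_i\phi_i=-a$.

Each $\theta\in\mathcal L_\pi$ is determined by its restriction $\theta^+$ to $[0,n']$ and by a vector $\theta^-\in\mathcal L^-$, through

$$\theta_i=\theta^-_i+\theta_0^+\phi_i\qquad(i<0).$$

The map $(\theta^-,\theta^+)\mapsto\theta_h$ is block triangular. Thus $\pi$ is regular exactly when $\pi^+$ is, and $\mu_\pi=\mu^-\otimes\mu_{\pi^+}$, where $\mu^-$ is Lebesgue measure in the coordinates $\theta^-_{h^-}$. Summing (2.4) over $\pi^+$ gives

$$P\{\pi^-,\ \kappa_0=+,\ \hat\theta\in\Theta\}=E\int_{\mathcal L^-}I\{\theta\in\Theta,\ \operatorname{sgn}\Delta\theta_k=\kappa_k\text{ for }k\le0\}\prod_{i<0}q_{\sigma_i}(\theta_i-g_i)\,d\mu^-. \tag{5.7}$$

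Here $\theta^+$ is the random solution of (5.1), and the integrand is zero if there is none.

Let $\Theta^-$ be the set of $\theta^-$ with the following property: for some $|\alpha|\le Bm^{-1/2}$, the vector $\theta^-+\alpha\phi$ has the signs $\kappa_k$ for $k<0$ and obeys the bounds of (i) on $[-7m,0]$. Put

$$\Omega=\int_{\Theta^-}\prod_{i<0}q_{\sigma_i}(\theta^-_i-g_i)\,d\mu^-.$$

Suppose $\theta^-\in\Theta^-$ and $\theta_0^+=O(m^{-1/2})$. By (2.5), the product in (5.7) is then within constant factors of this integrand. So Lemma 5.1(a) gives

$$P\{\pi^-,\ 0\text{ is a tame knot}\}\le C\,\Omega\,m^{-1/4}. \tag{5.8}$$

Now let $\theta^+$ be as in Lemma 5.1(b), with $B$ there replaced by a larger constant, and let $\theta^-\in\Theta^-$. Since $\theta_0^+\ge\alpha$, the signs $\kappa_k$ for $k<0$ are preserved. The slope of $\theta$ just left of 0 is at most $\theta_0^+/m+(2B+C)m^{-3/2}$. By (5.2), 0 is a convex knot.

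Let $\mathcal D_k$ be the event that $k$ is a convex knot, that $[k+1,k+w]$ contains no knot, and that $[k,k+7m]$ contains a short segment. From (5.7) and (5.8),

$$P\{\pi^-,\ \mathcal D_0\}\ge c\,\Omega\,m^{-1/4}\Big(\frac Lm\Big)^{1/2}\ge c\Big(\frac Lm\Big)^{1/2}P\{\pi^-,\ 0\text{ is a tame knot}\}. \tag{5.9}$$

(iv) *Counting.* Return to the original labels. Let $G^-$ and $G^+$ count the tame knots closed on the left and on the right, so that $G\le G^-+G^+$.

Indices $k$ for which $\mathcal D_k$ occurs are more than $w$ apart. Hence at most $C$ of them lie within $7m$ of any given segment. Summing (5.9) over all positions and left patterns gives

$$EN_L\ge c(L/m)^{1/2}EG^-.$$

Next sum only over left patterns that contain no short segment. An index $k$ now counted on the left of (5.9) lies at most $7m$ before the *first* short segment. There are at most $C$ such indices, and there are none if $\ell_{\min}>L$. Hence

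$$P\{\ell_{\min}\le L\}\ge c(L/m)^{1/2}E\big[G^-I(\ell_{\min}>L)\big].$$

Reversing the design gives both inequalities for $G^+$. Put $x=(n/m)(L/m)^{1/2}=L^{1/2}/\lambda$. By (5.6), $EN_L\ge cx$ and

$$P\{\ell_{\min}\le L\}\ge cx\big(P\{\ell_{\min}>L\}-Ce^{-cn/m}\big).$$

The left side is at most 1 and $x\le n/m$, so $xP\{\ell_{\min}>L\}\le C$. Finally, either $P\{\ell_{\min}\le L\}\ge1/2$, or the last display gives $P\{\ell_{\min}\le L\}\ge cx$. □

Theorems 4.1 and 5.1 prove (1.3), and they have the following immediate consequence.

**COROLLARY 5.1.** *Assume conditions* F, G *and* T, *and let $n\lambda_n\to\infty$ and $\lambda_n=O(n^{1/5})$. Then $\ell_{\min}/\max(1,\lambda_n^2)$ is bounded away from 0 and $\infty$ in probability. For positive integers $L_n$,*

$$P\{\ell_{\min}>L_n\}\to1\quad\text{if and only if}\quad L_n=o(\lambda_n^2).$$

*The probability that some two adjacent design points are both knots has exact order $\min(1,1/\lambda_n)$.*

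REMARKS. (i) Theorem 2.1(ii) of Portnoy (1997) concerns segments much longer than $(\log n)^{1/2}$. In the setting of the corollary, all segments meet this requirement simultaneously, in probability, if and only if $\lambda_n/(\log n)^{1/4}\to\infty$.

(ii) By (2.3), the sum of $\xi$ over a segment has modulus at most 2. Almost surely, no segment interpolates more than two observations. So, in the same setting, the proportion of observations below the spline is $\tau+O_p(\lambda_n^{-2})$ uniformly over all segments.

(iii) The two theorems give $EN_L\asymp L^{1/2}/\lambda$ for $1\le L\le m^{1/2}$. For $m^{1/2}<L\le m$, only the lower bound has been proved. The results also say nothing about irregular designs or about $\lambda$ of larger order than $n^{1/5}$. The square root law suggests that $\ell_{\min}/\lambda_n^2$ has a Weibull limit of shape $1/2$ when $\lambda_n$ is a constant multiple of $n^{1/5}$, but this remains a conjecture.
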